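\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\tp{\mathrm{T}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Sharp Gain Threshold for Optimization-Based Learning Control of Nonlinear Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimization-based adaptive iterative learning control (ILC) tracks a reference from input/output data, provided that its learning parameters are suitably selected. This paper determines, up to its boundary, the admissible parameter region for the single-input single-output algorithm of Meng and Zhang. For any order and any positive error weights, perfect tracking holds if the largest loop gain is below the value at which a scalar step response overshoots by one hundred percent. Global Lipschitz continuity is not needed. It suffices that the reference be uniquely realizable, that the plant be monotone and Lipschitz in the current input along the desired trajectory, and that a continuity condition hold in the other variables. Above the threshold, tracking fails for some smooth plant and some estimator settings. The estimator weights in this counterexample are constant for all error weights allowed by Meng and Zhang, and periodic in general. If the regularization weights are instead scaled by the accumulated squared error, no parameter condition is needed, and monotonicity and Lipschitz continuity can be replaced by continuity and a sign condition. Exponential and robust convergence of the original algorithm are obtained under further regularity assumptions.
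\end{abstract}

\section{Introduction}\label{sec1}

\IEEEPARstart{A}{} system that repeats one task can use the data of earlier trials to improve its next input. This is the principle of iterative learning control (ILC) \cite{akm}. When the plant is nonlinear and unknown, a common design estimates a linear relation between the input and output increments of successive trials, and then minimizes a quadratic index of the predicted error \cite{hj,chhj,chjh}. The user must choose a penalty $\lambda$ on the input increment and weights $\gamma_1,\dots,\gamma_m$ on the errors of $m$ trials. The basic question is which choices guarantee convergence.

Meng and Zhang \cite{mz19} proposed such an algorithm with a regularized estimator and studied it by a double-dynamics analysis. Their main result \cite[Theorem 2]{mz19} concerns plants whose partial derivatives are all bounded by a constant $\beta_{\overline f}$ and whose input gain has a positive lower bound. It gives bounded trajectories and perfect tracking if
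\begin{equation}\label{old}
\gamma_1+\gamma_2>\sum_{i=3}^m\gamma_i,\qquad
\lambda>(\gamma_1^2+\gamma_1\gamma_2)\beta_{\overline f}\beta_{\hat\theta},
\end{equation}
where $\beta_{\hat\theta}$ bounds the parameter estimates. The a priori value of $\beta_{\hat\theta}$ given there exceeds $(1+\mu_1/\mu_2)\sqrt T\beta_{\overline f}$, where $T$ is the trial length and $\mu_1,\mu_2$ are the estimator weights.

Related work has treated nonrepetitive uncertainties \cite{mz21}, locally Lipschitz plants under a fixed P-type law \cite{mm}, and nonaffine plants with known, globally Lipschitz regressors \cite{gst}. We are not aware of a result that locates the actual convergence boundary of optimization-based adaptive ILC, or that covers arbitrary positive error weights. The usual row-sum contraction argument cannot cover them, because it needs the first inequality of (\ref{old}).

We use instead the viewpoint of scalar delay equations. There, $3/2$-type theorems give stability under variable gains \cite{yon,exy}. The test-equation method gives exact criteria for equations with constant coefficients and variable delays, in terms of one solution of an autonomous equation \cite{km,mc}. We borrow the idea of a test solution from that literature and prove the version needed here, which has a fixed kernel, a variable gain, and a perturbation. The contributions are as follows.
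\begin{enumerate}
\item For the unchanged algorithm of \cite{mz19}, we replace (\ref{old}) by one inequality, which applies to all positive error weights and involves neither $T$, $\mu_1$, $\mu_2$ nor $\beta_{\hat\theta}$ (Theorem \ref{thm1}). For the weights allowed in (\ref{old}), it suffices that
\[
\lambda>\frac{\beta^2}{16}\Big(\sum_{i=1}^m\gamma_i\Big)^2,
\]
where $\beta$ bounds only the input gain along the desired trajectory. The plant assumptions, (H1) and (H2) below, allow saturation and arbitrary growth in past outputs and inputs. Convergence is exponential under a local regularity condition, which holds for all plants of \cite{mz19}.

\item We show that the threshold cannot be improved uniformly over plants and estimator settings (Theorem \ref{thm2}). For the weights allowed in (\ref{old}), the counterexample uses exactly the algorithm and plant class of \cite{mz19}. For general weights, it lets $\mu_2$ vary periodically with the iteration.

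\item We show that scaling $\lambda,\mu_1,\mu_2$ by the accumulated squared error removes the selection condition altogether (Theorem \ref{thm3}). Only the realizability, sign and continuity conditions of (H1) are then required.
\end{enumerate}

Section \ref{sec2} states the problem, and Section \ref{sec3} recalls the algorithm. Section \ref{sec4} contains the main results. Section \ref{sec5} treats nonrepetitive uncertainties, and Sections \ref{sec6} and \ref{sec7} give examples and conclusions. The lemmas are proved in the appendices.

{\it Notations:} We write $\Z_T=\{0,1,\dots,T\}$ and $\Delta x_k=x_k-x_{k-1}$. The symbol $\|\cdot\|$ is the Euclidean norm, and empty sums are zero. The letters $K$ and $c$ denote positive constants that do not depend on the iteration index and may change from line to line.

\section{Problem Statement}\label{sec2}

For times $t\in\Z_{T-1}$ and iterations $k\ge0$, consider the system with scalar input and output
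\begin{equation}\label{plant}
\begin{aligned}
y_k(t+1)&=f_t\big(z_k(t),u_k(t)\big),\\
z_k(t)&=\big(y_k(t),\dots,y_k(t-l),u_k(t-1),\dots,u_k(t-l')\big).
\end{aligned}
\end{equation}
The functions $f_t$ are unknown, $y_k(0)=y_0$ is fixed, and all signals vanish at negative times.

{\bf Problem Statement.} Given a reference $y_d$, let $e_k(t)=y_d(t)-y_k(t)$, with $e_k(t)=0$ for $k<0$. We ask for which learning parameters the algorithm of Section \ref{sec3} keeps all signals bounded and achieves
\begin{equation}\label{goal}
\lim_{k\to\infty}e_k(t+1)=0,\quad\forall t\in\Z_{T-1}.
\end{equation}

The assumption made in \cite{mz19} is the following.
\begin{enumerate}
\item[(A1)] Each $f_t$ is continuously differentiable, all its partial derivatives are bounded in modulus by $\beta_{\overline f}$, and $\partial f_t/\partial u\ge\beta_{\underline f}>0$.
\end{enumerate}

We use weaker assumptions. Call the reference realizable if some input $u_d$ produces the outputs $y_d(1),\dots,y_d(T)$. Let $z_d(t)$ be the value of $z_k(t)$ under this input, and put
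\[
\phi_t(x)=f_t\big(z_d(t),u_d(t)+x\big)-y_d(t+1),
\]
so that $\phi_t(0)=0$. The controller knows neither $u_d$ nor $\phi_t$. Each assumption below is meant for every $t\in\Z_{T-1}$.
\begin{enumerate}
\item[(H1)] The reference is realizable, $\phi_t$ is continuous, and
\begin{gather}
\inf_{|x|\ge\sigma}\sgn(x)\phi_t(x)>0,\quad\forall\sigma>0,\label{sign}\\
\lim_{z\to z_d(t)}\ \sup_{x\in\R}\frac{|f_t(z,u_d(t)+x)-f_t(z_d(t),u_d(t)+x)|}{1+|\phi_t(x)|}=0.\label{cont}
\end{gather}
\item[(H2)] The function $\phi_t$ is nondecreasing and Lipschitz with constant $\beta$.
\item[(H3)] The function $f_t$ is Lipschitz near $(z_d(t),u_d(t))$, and the difference quotients of $\phi_t$ have a positive lower bound near $0$.
\end{enumerate}

\begin{rem}
Under (A1), each $f_t(z,\cdot)$ is a bijection of $\R$, so every reference is realizable. Then (H1)--(H3) hold with $\beta=\sup\partial f_t/\partial u\le\beta_{\overline f}$. For a realizable reference, (H1) also holds for
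\[
f_t(z,u)=f_t^0(z)+f_t^1(z)\Phi(u)
\]
whenever $f_t^0,f_t^1,\Phi$ are continuous, $f_t^1(z_d(t))>0$, and $\Phi$ is nondecreasing and takes the value $\Phi(u_d(t))$ only once. If $\Phi$ is Lipschitz, (H2) holds too. Thus the actuator may saturate or have a dead zone, and the control direction may reverse away from the desired trajectory. Assumption (H3) is used only for the speed of convergence.
\end{rem}

\section{Optimization-Based Adaptive ILC}\label{sec3}

The input law of \cite{mz19} minimizes
\[
\Big[\sum_{i=1}^m\gamma_ie_{k-i+1}(t+1)\Big]^2+\lambda[\Delta u_k(t)]^2,\qquad \lambda,\gamma_1,\dots,\gamma_m>0,
\]
with $\Delta y_k(t+1)$ predicted by $\sum_{i=0}^t\hat\theta_{k,t}(i)\Delta u_k(i)$. To write it compactly, set $\gamma_2=0$ if $m=1$, and define
\[
\Gamma=\sum_{i=1}^m\gamma_i,\quad h=\max\{m-1,1\},\quad
p_1=\frac{\gamma_1+\gamma_2}{\Gamma},\quad p_j=\frac{\gamma_{j+1}}{\Gamma}\ \ (2\le j\le h).
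\]
The numbers $p_j$ are positive and sum to one. Also let
\[
g(\theta)=\frac{\Gamma\gamma_1\theta}{\lambda+\gamma_1^2\theta^2}.
\]
We allow the second estimator weight to depend on $k$. Thus let $\mu_1>0$, $\inf_k\mu_{2,k}>0$ and $r_k=\mu_1/(\mu_1+\mu_{2,k})$. The algorithm of \cite{mz19} is the case $\mu_{2,k}\equiv\mu_2$.

\medskip
\noindent{\bf Algorithm 1.} Do (S1) and run trial $0$. For $k=1,2,\dots$, do (S2) if $k\ge2$, do (S3), and run trial $k$. Each step is carried out for $t=0,\dots,T-1$.
\begin{enumerate}
\item[(S1)] For a fixed $\epsilon>0$, choose $u_0(t)$ and $\hat\theta_{1,t}=[\hat\theta_{1,t}(0),\dots,\hat\theta_{1,t}(t)]^{\tp}$ with $\hat\theta_{1,t}(t)\ge\epsilon$.
\item[(S2)] With $U=U_{k-1}(t)=[\Delta u_{k-1}(0),\dots,\Delta u_{k-1}(t)]^{\tp}$, compute
\begin{equation}\label{est}
\hat\theta_{k,t}=r_k\Big(I-\frac{UU^{\tp}}{\mu_1+\mu_{2,k}+\|U\|^2}\Big)\hat\theta_{k-1,t}
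+\frac{\Delta y_{k-1}(t+1)\,U}{\mu_1+\mu_{2,k}+\|U\|^2}.
\end{equation}
If the last entry $\hat\theta_{k,t}(t)$ is less than $\epsilon$, reset it to $\hat\theta_{1,t}(t)$.
\item[(S3)] With $g_k(t)=g(\hat\theta_{k,t}(t))$, set
\begin{equation}\label{law}
\begin{aligned}
\Delta u_k(t)&=g_k(t)\Big[\sum_{j=1}^hp_je_{k-j}(t+1)-\chi_k(t)\Big],\\
\chi_k(t)&=\frac{\gamma_1}{\Gamma}\sum_{i=0}^{t-1}\hat\theta_{k,t}(i)\Delta u_k(i).
\end{aligned}
\end{equation}
\end{enumerate}

By the \emph{estimator settings} we mean $\mu_1$, the sequence $\mu_{2,k}$ and the vectors $\hat\theta_{1,t}$. The function $g$ increases up to $\theta=\sqrt\lambda/\gamma_1$ and decreases afterwards. Hence, whatever the settings,
\begin{equation}\label{G}
0<g_k(t)\le G\triangleq\sup_{\theta\ge\epsilon}g(\theta)=
\begin{cases}\Gamma/(2\sqrt\lambda),&\gamma_1\epsilon\le\sqrt\lambda,\\ g(\epsilon),&\gamma_1\epsilon>\sqrt\lambda.\end{cases}
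\end{equation}
Bounding the gain by a multiple of $1/(2\sqrt\lambda)$ is a standard device in model-free adaptive control \cite{hj}.

\section{Convergence Analysis Results}\label{sec4}

At each time step, the analysis will reduce to the scalar recursion
\begin{equation}\label{rec}
v_k=v_{k-1}-a_k\Big(\sum_{j=1}^hp_jv_{k-j}+\xi_k\Big),
\end{equation}
where the loop gain $a_k$ is $g_k(t)$ times a difference quotient of the plant. We first bound the estimates, and then study (\ref{rec}).

\subsection{Bounds on Estimated System Parameters}

Without (A1), the estimates are not known in advance to be bounded. The next lemma, which holds for any plant, bounds them in terms of the data.

\begin{lem}\label{lem1}
In Algorithm 1, $\|\hat\theta_{k,t}\|\le K\big(1+\max_{1\le j<k}\pi_j(t)\big)$ for $k\ge2$, where
\[
\pi_j(t)=\frac{|\Delta y_j(t+1)|\,\|U_j(t)\|}{\mu_1+\|U_j(t)\|^2}\le\frac{|\Delta y_j(t+1)|}{2\sqrt{\mu_1}}
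\]
and $K$ depends only on $\hat\theta_{1,t}$ and $\sup_kr_k$.
\end{lem}
\begin{proof} See Appendix \ref{ap1}. \end{proof}

\subsection{The Overshoot Threshold}

For $A>0$, define the test sequence $s_k=s_k(A)$ by
\begin{equation}\label{test}
s_k=1\quad(k\le0),\qquad s_k=s_{k-1}-A\sum_{j=1}^hp_js_{k-j}\quad(k\ge1).
\end{equation}
It describes a unit error after the loop is closed with the constant gain $A$. The threshold is
\begin{equation}\label{alpha}
\alpha^*=\inf\{A>0:\ s_k(A)<-1\text{ for some }k\},
\end{equation}
which depends only on $p_1,\dots,p_h$.

Only the first descent of the test sequence will matter. Put $d_k=s_{k-1}-s_k$, so that $d_1=A$. Define $N=N(A)\ge1$ and $\rho=\rho(A)\ge0$ as follows.
\begin{enumerate}
\item[(a)] If $d_k\le0$ for some $k\ge1$, let $N+1$ be the first such $k$, and put $\rho=-s_N$. Here $\rho\ge0$, because $0\ge d_{N+1}\ge As_N$.
\item[(b)] Otherwise $s_k$ is nonincreasing and $As_{k-h}\ge d_k>0$ for all $k\ge1$, so $d_k\to0$. Let $N\ge1$ be the first index with $d_{N+1}\le A/3$, and put $\rho=1/2$.
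\end{enumerate}

The key lemma states that $\rho$ also bounds the overshoot under every varying gain in $[0,A]$.

\begin{lem}\label{lem2}
Let $A>0$, $N=N(A)$, $\rho=\rho(A)$ and $L=N+h-1$. If (\ref{rec}) holds with $0\le a_k\le A$ for $n-N<k\le n$, then
\begin{equation}\label{key}
\min\{v_{n-1},-R_n\}\le v_n\le\max\{v_{n-1},R_n\},
\end{equation}
where
\[
R_n=\rho\max_{n-L\le i<n}|v_i|+(1+\rho)\max_{n-N<k\le n}|\xi_k|.
\]
\end{lem}
\begin{proof}
We pass to a monotone envelope of $v_k$ and weight its one-step inequalities by $d_N,\dots,d_1$. The details are in Appendix \ref{ap2}.
\end{proof}

\begin{lem}\label{lem3}
The threshold has the following properties.
\begin{enumerate}
\item If $A<\alpha^*$, then $\rho(A)<1$. If $\rho(A)\le1$, then $A\le\alpha^*$. In particular, $\rho(A)=1$ implies $A=\alpha^*$.
\item $\big(\sum_{j=1}^hjp_j\big)^{-1}\le\alpha^*\le2$.
\item $\alpha^*=2$ if and only if $\gamma_1+\gamma_2\ge\sum_{i=3}^m\gamma_i$, that is, $p_1\ge1/2$.
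\item If $m=3$ and $p_1<1/2$, then $\alpha^*=2/(1+\sqrt{1-2p_1})$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix \ref{ap3}. \end{proof}

\begin{lem}\label{lem4}
Let $0<\underline a\le A<\alpha^*$. There are $K>0$ and $\zeta\in(0,1)$, depending only on $\underline a$, $A$ and the $p_j$, with the following property. If (\ref{rec}) holds with $a_k\in[\underline a,A]$ for all $k>q$, then
\[
|v_k|\le K\zeta^{k-q}\max_{q-h<i\le q}|v_i|+K\sum_{i=q+1}^k\zeta^{k-i}|\xi_i|,\quad\forall k>q.
\]
\end{lem}
\begin{proof} See Appendix \ref{ap4}. \end{proof}

\subsection{Convergence Below the Threshold}

\begin{thm}\label{thm1}
Let the system (\ref{plant}) satisfy (H1) and (H2). Apply Algorithm 1 with any order $m$, any positive error weights, any initial input and any estimator settings. If
\begin{equation}\label{new}
\beta G<\alpha^*,
\end{equation}
then the following hold:
\begin{enumerate}
\item the inputs, outputs and parameter estimates are bounded;
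\item $u_k(t)\to u_d(t)$ for all $t\in\Z_{T-1}$, and (\ref{goal}) is achieved;
\item if (H3) also holds, the input and tracking errors decay exponentially in $k$.
\end{enumerate}
In (\ref{new}), $G$ may be replaced by any upper bound on the gains $g_k(t)$ that occur in the run.
\end{thm}

\begin{rem}
By (\ref{G}), condition (\ref{new}) holds for every $\epsilon$ if
\begin{equation}\label{lam}
\lambda>\lambda^*\triangleq\Big(\frac{\beta\Gamma}{2\alpha^*}\Big)^2.
\end{equation}
Lemma \ref{lem3} gives $\lambda^*=\beta^2\Gamma^2/16$ when $\gamma_1+\gamma_2\ge\sum_{i\ge3}\gamma_i$. For arbitrary weights it gives
\[
\lambda^*\le\frac{\beta^2}{4}\Big(\gamma_1+\sum_{i=2}^m(i-1)\gamma_i\Big)^2.
\]
\end{rem}

\begin{rem}\label{rem3}
Theorem \ref{thm1} contains \cite[Theorem 2]{mz19}. Indeed, (\ref{old}) implies $\alpha^*=2$ and $\Gamma<2(\gamma_1+\gamma_2)$. Under (A1) it therefore gives $\beta g_k(t)\le\beta_{\overline f}\Gamma\gamma_1\beta_{\hat\theta}/\lambda<2$.
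\end{rem}

\begin{proof}[Proof of Theorem \ref{thm1}]
As in \cite{mz19}, we use induction on $t$. Assume that $u_k(i)\to u_d(i)$ and $e_k(i+1)\to0$ for all $i<t$, which is vacuous for $t=0$. Then $z_k(t)\to z_d(t)$. We omit the time arguments of $e_k(t+1)$, $g_k(t)$ and $\chi_k(t)$, and define
\begin{equation}\label{xv}
\begin{gathered}
x_k=u_k(t)-u_d(t),\qquad v_k=\phi_t(x_k),\\
\eta_k=f_t(z_k(t),u_k(t))-f_t(z_d(t),u_k(t)).
\end{gathered}
\end{equation}
By (\ref{cont}),
\begin{equation}\label{eta}
-e_k=v_k+\eta_k,\qquad |\eta_k|=o(1)(1+|v_k|).
\end{equation}
For $k\ge h$, the law (\ref{law}) reads
\begin{equation}\label{dx}
\Delta x_k=-g_k\Big(\sum_{j=1}^hp_jv_{k-j}+\xi_k\Big),\qquad \xi_k=\sum_{j=1}^hp_j\eta_{k-j}+\chi_k.
\end{equation}
By (H2), $\Delta v_k=\theta_k\Delta x_k$ with $\theta_k\in[0,\beta]$, where we take $\theta_k=\beta$ if $\Delta x_k=0$. Hence (\ref{rec}) holds with $a_k=\theta_kg_k\in[0,A]$ and $A=\beta G$. This is the only use of $G$. By Lemma \ref{lem3}, $\rho=\rho(A)<1$.

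{\it Step i): Boundedness.} Let $V_k=\max\{1,|v_0|,\dots,|v_k|\}$. From (\ref{eta}), $\max_{j<k}|e_j|\le KV_{k-1}$. Lemma \ref{lem1} then gives $\|\hat\theta_{k,t}\|\le KV_{k-1}$. Since $\Delta u_k(i)\to0$ for $i<t$, it follows that $\xi_k=o(V_{k-1})$. Thus, in Lemma \ref{lem2},
\[
R_n\le(\rho+o(1))V_{n-1}\le V_{n-1}
\]
for all large $n$. By (\ref{key}), $V_n=V_{n-1}$ for these $n$. Consequently $v_k$ and $\hat\theta_{k,t}$ are bounded, $\eta_k\to0$ and $\xi_k\to0$. As $\hat\theta_{k,t}(t)\ge\epsilon$, we also have $g_k\ge\underline g$ for some $\underline g>0$.

{\it Step ii): Convergence.} Suppose that $M=\limsup_k|v_k|>0$, and fix $M'\in(\rho M,M)$. For large $n$ we have $R_n\le M'$. By (\ref{key}), $\max\{v_n,M'\}$ is then nonincreasing and $\min\{v_n,-M'\}$ is nondecreasing. Since $\limsup_n v_n=M$ or $\liminf_n v_n=-M$, it follows that $v_n\to M$ or $v_n\to-M$.

In the first case, (\ref{dx}) gives $\Delta x_k\le-\underline gM/2$ for large $k$. Then $x_k$ is eventually negative, and so is $v_k$ by (\ref{sign}). This is a contradiction, and the second case is symmetric. Hence $v_k\to0$. Now (\ref{sign}) gives $x_k\to0$, and (\ref{eta}) gives $e_k\to0$. This closes the induction and proves 1) and 2).

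{\it Step iii): Rate.} Let (H3) hold, and assume inductively that the errors at the earlier times decay exponentially. Since $f_t$ is Lipschitz near $(z_d(t),u_d(t))$ and the estimates are bounded, $\eta_k$, $\chi_k$ and $\xi_k$ decay exponentially. For large $k$, (H3) gives $\theta_k\ge c$ and $|x_k|\le|v_k|/c$. Lemma \ref{lem4} with $\underline a=c\underline g$ shows that $v_k$ decays exponentially. So do $x_k$ and $e_k$.
\end{proof}

\subsection{Failure Above the Threshold}

The gains of Algorithm 1 are generated by the estimator and cannot be assigned freely. A converse to Theorem \ref{thm1} must therefore make the estimator produce the harmful gains.

\begin{thm}\label{thm2}
Fix $T$, $m$, $\gamma_1,\dots,\gamma_m$, $\lambda$, $\epsilon$ and $\beta$ such that $\beta G>\alpha^*$, and let $y_d\equiv0$. There are a real-analytic plant $y_k(t+1)=\phi(u_k(t))$ satisfying (A1) with $\beta_{\overline f}=\beta$, estimator settings with periodic $\mu_{2,k}$, and an interval of initial inputs $u_0(0)$, for which Algorithm 1 gives $e_k(1)\not\to0$.

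If $\beta G>2$, then $\mu_{2,k}$ can be taken constant. This is always the case when $\gamma_1+\gamma_2\ge\sum_{i=3}^m\gamma_i$.
\end{thm}

\begin{rem}
If $\lambda<\lambda^*$ and $\gamma_1\epsilon\le\sqrt\lambda$, then $\beta G>\alpha^*$. So for the algorithm, the plants and the weights of \cite{mz19}, $\beta^2\Gamma^2/16$ is the exact threshold for a condition on $\lambda$ that is independent of $\epsilon$ and of the estimator settings. This is a worst-case statement: a particular plant with a particular estimator may converge for smaller $\lambda$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm2}]
We alternate phases of almost zero gain and almost maximal gain, as in the classical examples for $3/2$-type theorems (see \cite{yon}). Only the time $t=0$ is involved.

{\it Step i): The plant.} Choose $\theta^*>\epsilon$ such that $\bar g=g(\theta^*)$ satisfies $\beta\bar g>\alpha^*$. By (\ref{alpha}), there are $n\ge1$ and $A'\in(0,\beta\bar g)$ with $s_n(A')<-1$. If $\beta G>2$, we arrange that $\beta\bar g>2$ and take $n=1$, using $s_1(A)=1-A$.

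Let $S(a_1,\dots,a_n)$ be the value $v_n$ given by (\ref{rec}) when $\xi_k=0$ and $v_k=1$ for $k\le0$. It is a polynomial, and $S(A,\dots,A)=s_n(A)$. Since $S(0,\dots,0)=1$, the polynomial $s_n+1$ changes sign from positive to negative at some $A_0\in(0,A')$. Choose $0<A_1<A_0<A_2<A'$ with $A_1$ and $A_2$ so close to $A_0$ that
\[
s_n(A_2)<-1<s_n(A_1),\qquad S<0\ \text{ on }[A_1,A_2]^n.
\]
Define $\phi$ by $\bar g\phi(x)=A_1x+(A_2-A_1)\arctan x$. Then $A_1\le\bar g\phi'\le A_2<\beta\bar g$, so (A1) holds. With $x_k=u_k(0)$, and $x_k=0$ for $k<0$, the law (\ref{law}) becomes
\begin{equation}\label{cx}
x_k=x_{k-1}-g_k\sum_{j=1}^hp_j\phi(x_{k-j}).
\end{equation}

{\it Step ii): An ideal cycle.} Let $P=h+n$. Consider (\ref{cx}) for $1\le k\le P$, with an arbitrary history and with the ideal gains
\[
g_1=\dots=g_h=0,\qquad g_{h+1}=\dots=g_P=\bar g.
\]
Then $x_0=\dots=x_h$, so $x_0,\dots,x_P$ depend only on $x_0$. Write $x_P=-\psi(x_0)$. The function $\psi$ is continuous and odd. Since $\phi(x_P)=S(a)\phi(x_0)$ for some $a\in[A_1,A_2]^n$, we have $\psi>0$ on $(0,\infty)$. Linearization at zero and the boundedness of $\arctan$ give, respectively,
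\[
\lim_{x\downarrow0}\frac{\psi(x)}x=-s_n(A_2)>1,\qquad
\lim_{x\to\infty}\frac{\psi(x)}x=-s_n(A_1)<1.
\]
By the second limit, there is $X_2>0$ with $\psi<X_2$ on $[0,X_2]$. By the first, $\psi(x)>x$ on $(0,x']$ for some $x'\in(0,X_2)$. Take $0<X_1<\min\{x',\min_{[x',X_2]}\psi\}$. Then $\psi$ maps $[X_1,X_2]$ into $(X_1,X_2)$.

Let $B-1$ be the largest value of $|x_k|$, $0\le k\le P$, over all ideal cycles with $|x_0|\le X_2$. By uniform continuity on compact sets, there is $\sigma>0$ with the following property.
\begin{enumerate}
\item[(P)] Suppose that $|x_0|\in[X_1,X_2]$, that $|x_i|\le B$ for $-h\le i<0$, and that $g_1,\dots,g_P$ are within $\sigma$ of the ideal gains. Then $|x_k|\le B$ for $0\le k\le P$, and $|x_P|\in[X_1,X_2]$.
\end{enumerate}

{\it Step iii): The estimator.} For $r\in(0,1)$, define the decreasing nominal estimates
\[
\vartheta_k=\theta^*r^{k-h-1}\ \ (1\le k\le h),\qquad
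\vartheta_k=\theta^*(1-r)^{k-h-1}\ \ (h<k\le P).
\]
Since $g(\theta)\to0$ as $\theta\to\infty$, we can fix $r$ so small that each $g(\vartheta_k)$ is within $\sigma/2$ of the ideal gain and $\vartheta_P>\epsilon>r\vartheta_P$. Put $r_k=1-r$ if $k$ is congruent modulo $P$ to one of $h+2,\dots,P$, and put $r_k=r$ otherwise. Set
\[
\hat\theta_{1,0}=\vartheta_1,\qquad \mu_{2,k}=\mu_1(1/r_k-1).
\]
The sequence $\mu_{2,k}$ is periodic, and it is constant if $n=1$. Before a possible reset, (\ref{est}) reads
\[
\hat\theta_{k,0}=\frac{\mu_1\hat\theta_{k-1,0}+[\phi(x_{k-1})-\phi(x_{k-2})]\Delta x_{k-1}}{\mu_1/r_k+(\Delta x_{k-1})^2}.
\]
As $\mu_1\to\infty$, this tends to $r_k\hat\theta_{k-1,0}$, uniformly for bounded $\hat\theta_{k-1,0}$ and $|x_{k-1}|,|x_{k-2}|\le B$. Also $\vartheta_k=r_k\vartheta_{k-1}$ for $2\le k\le P$, and $r_{P+1}=r$. Hence we can fix $\mu_1$ so large that the following two statements hold.
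\begin{itemize}
\item If $k\le P$ and $|x_0|,\dots,|x_{k-1}|\le B$, then no reset occurs up to step $k$, and $g_1,\dots,g_k$ are within $\sigma$ of the ideal gains.
\item If $|x_0|,\dots,|x_P|\le B$, then a reset occurs at step $P+1$, so that $\hat\theta_{P+1,0}=\vartheta_1$.
\end{itemize}

Now take $x_0\in[X_1,X_2]$. Since $x_k$ does not depend on gains after step $k$, the first statement and (P) give $|x_k|\le B$ for $k=1,\dots,P$ in turn. Thus $|x_P|\in[X_1,X_2]$, and the estimate is reset to $\vartheta_1$. The same argument applies to every later cycle. Therefore $|e_{qP}(1)|\ge\phi(X_1)>0$ for all $q\ge0$.
\end{proof}

\subsection{Removal of the Selection Condition}

Theorem \ref{thm2} shows that a condition on fixed learning parameters, valid for all estimator settings, must involve a bound on the input gain. This knowledge becomes unnecessary if the regularization responds to the data.

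\medskip
\noindent{\bf Algorithm 2.} Proceed as in Algorithm 1, but at iteration $k$ and time $t$ multiply each of $\lambda$, $\mu_1$ and $\mu_{2,k}$ by
\[
\Lambda_k(t)=1+\sum_{j=0}^{k-1}e_j^2(t+1).
\]

\begin{thm}\label{thm3}
Let the system (\ref{plant}) satisfy (H1), and apply Algorithm 2 with any positive parameters and any initial data as in (S1). Then conclusions 1) and 2) of Theorem \ref{thm1} hold. If (H3) also holds, then $\sum_ke_k^2(t+1)<\infty$ for every $t$, and the gains $g_k(t)$ stay bounded away from zero.
\end{thm}

\begin{rem}
Adapting a gain by the accumulated squared error is an idea from universal adaptive control \cite{wb}. Decreasing gains come from stochastic approximation \cite{rm} and were used for ILC in \cite{cf}. The additional observation here is that scaling the estimator weights by the same factor bounds the estimates for every plant.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm3}]
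The scaling does not change $r_k$. Also $|\Delta y_{k-1}(t+1)|\le\sqrt{2\Lambda_k(t)}$, so the last term of (\ref{est}) now has norm at most $1/\sqrt{2\mu_1}$. The proof of Lemma \ref{lem1} then shows that the estimates are bounded. Omitting the time argument, we obtain
\begin{equation}\label{gL}
c/\Lambda_k\le g_k\le K/\Lambda_k.
\end{equation}

{\it Step i): Convergence.} Use the induction and the notation (\ref{xv}) of Theorem \ref{thm1}. Relations (\ref{eta}) and (\ref{dx}) remain valid, and now $\chi_k\to0$. By (\ref{sign}) and (\ref{eta}), for each $\sigma>0$ there is $c_\sigma>0$ such that, for all large $k$,
\begin{equation}\label{push}
|x_k|\ge\sigma\quad\Longrightarrow\quad-\sgn(x_k)e_k\ge c_\sigma.
\end{equation}
If $\Lambda_k$ is bounded, then $e_k\to0$, and (\ref{push}) gives $x_k\to0$.

Otherwise $\Lambda_k\to\infty$. Since $|e_{k-j}|\le\sqrt{\Lambda_k}$ for $j\ge1$, (\ref{law}) and (\ref{gL}) give $\Delta x_k\to0$. Fix $\sigma>0$ and let $k$ be large. If $|x_{k-1}|<2\sigma$, then $|x_k|<3\sigma$. If $|x_{k-1}|\ge2\sigma$, then $x_{k-h},\dots,x_k$ have a common sign and modulus at least $\sigma$. In that case (\ref{law}) and (\ref{push}) give
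\begin{equation}\label{dec}
|x_k|\le|x_{k-1}|-c_\sigma g_k/2.
\end{equation}
Thus $x_k$ is bounded. By (\ref{eta}) and the continuity of $\phi_t$, so is $e_k$. Hence $\Lambda_k=O(k)$ and $\sum_kg_k=\infty$. By (\ref{dec}), $|x_k|<2\sigma$ for some large $k$, and $|x_k|<3\sigma$ from then on. As $\sigma$ is arbitrary, $x_k\to0$, and so $e_k\to0$.

{\it Step ii): Summability.} Let (H3) hold, and assume inductively that the input and tracking errors at the earlier times are square summable. Then $\eta_k$ and $\xi_k$ are square summable.

Suppose that $\Lambda_k\to\infty$. By (H3), (\ref{dx}) and (\ref{gL}), the recursion (\ref{rec}) holds for large $k$ with $c/\Lambda_k\le a_k\le K/\Lambda_k$. Since $\Lambda_{k+1}/\Lambda_k\to1$, we have $a_{k+i}\le Ka_k$ for $|i|\le2h$. Put
\[
E_k=\sum_{i=1}^{2h}v_{k-i}^2+\sum_{i=0}^h\xi_{k-i}^2.
\]
Then (\ref{rec}) gives $|v_{k-j}-v_{k-1}|\le Ka_k\sqrt{E_k}$ for $0\le j\le h$. Hence
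\[
\begin{aligned}
v_k^2-v_{k-1}^2&\le-2a_kv_{k-1}(v_{k-1}+\xi_k)+Ka_k^2E_k\\
&\le-a_kv_{k-1}^2+a_k\xi_k^2+Ka_k^2E_k.
\end{aligned}
\]
Sum these inequalities from a large index on. Since $a_k\to0$, the total coefficient of each $v_{k-1}^2$ on the right is at most $-a_k/2$, apart from finitely many initial terms. So $\sum_ka_kv_{k-1}^2<\infty$, and by (\ref{eta}),
\[
\sum_k\Big(1-\frac{\Lambda_{k-1}}{\Lambda_k}\Big)=\sum_k\frac{e_{k-1}^2}{\Lambda_k}<\infty.
\]
This implies $\prod_k(\Lambda_{k-1}/\Lambda_k)>0$, which contradicts $\Lambda_k\to\infty$.

Thus $\Lambda_k$ is bounded, that is, $e_k$ is square summable. So are $v_k$ and, by (H3), $x_k$. This closes the induction, and (\ref{gL}) gives the claim on the gains.
\end{proof}

\section{Robustness Against Nonrepetitive Uncertainties}\label{sec5}

We return to Algorithm 1 and add disturbances and initial shifts:
\begin{equation}\label{pert}
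y_k(t+1)=f_t(z_k(t),u_k(t))+w_k(t),\qquad y_k(0)=y_0+\delta_k.
\end{equation}
Since $z_k(t)$ need not approach $z_d(t)$ any more, the slope condition is imposed for all $z$.
\begin{enumerate}
\item[(H4)] For all $t$ and $z$, the difference quotients of $f_t(z,\cdot)$ lie in $[b,\beta]$, where $b>0$. On each bounded set of $z$, $f_t$ is Lipschitz in $z$, uniformly in $u$.
\end{enumerate}
This assumption also follows from (A1).

\begin{thm}\label{thm4}
Let (\ref{pert}) satisfy (H4), and let $|w_k(t)|\le\beta_w$ and $|\delta_k|\le\beta_w$ for all $k$ and $t$. If Algorithm 1 is applied under (\ref{new}), then the inputs, outputs and estimates are bounded, and for all $t\in\Z_{T-1}$,
\[
\limsup_{k\to\infty}|e_k(t+1)|\le K\mathcal D,\qquad
\mathcal D=\limsup_{k\to\infty}\Big(|\Delta\delta_k|+\max_i|\Delta w_k(i)|\Big).
\]
The constant $K$ depends on the uncertainties only through $\beta_w$. In particular, (\ref{goal}) holds if $\mathcal D=0$.
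\end{thm}

\begin{proof}
We show by induction on $t$ that $u_k(t)$, $y_k(t+1)$ and $\hat\theta_{k,t}$ are bounded, and that
\[
\limsup_k\big(|\Delta u_k(t)|+|e_k(t+1)|\big)\le K\mathcal D.
\]
All constants below depend on the uncertainties only through $\beta_w$. The hypothesis at the earlier times implies that $z_k(t)$ is bounded and $\limsup_k\|\Delta z_k(t)\|\le K\mathcal D$. By (H4),
\[
\begin{aligned}
\Delta y_k(t+1)&=\theta_k\Delta u_k(t)+\nu_k,\qquad\theta_k\in[b,\beta],\\
\nu_k&=f_t(z_k(t),u_{k-1}(t))-f_t(z_{k-1}(t),u_{k-1}(t))+\Delta w_k(t),
\end{aligned}
\]
where $|\nu_k|\le K$ and $\limsup_k|\nu_k|\le K\mathcal D$. In Lemma \ref{lem1} we then have $\pi_k(t)\le\beta+|\nu_k|/(2\sqrt{\mu_1})$. So the estimates are bounded, and $g_k(t)\ge\underline g>0$.

By (\ref{law}), $v_k=e_k(t+1)$ obeys (\ref{rec}) for $k\ge1$ with
\[
a_k=\theta_kg_k(t)\in[b\underline g,\beta G],\qquad \xi_k=\nu_k/a_k-\chi_k(t).
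\]
Here $|\xi_k|\le K$ and $\limsup_k|\xi_k|\le K\mathcal D$. Lemma \ref{lem4} gives both claims on $e_k(t+1)$, and (\ref{law}) gives the claim on $\Delta u_k(t)$. Finally, $b|u_k(t)|\le|y_k(t+1)-w_k(t)-f_t(z_k(t),0)|\le K$.
\end{proof}

\begin{rem}
Again $G$ enters only as an upper bound on the gains. By the computation in Remark \ref{rem3}, the proof therefore covers the robust result \cite[Theorem 3]{mz19} as well.
\end{rem}

\section{Examples}\label{sec6}

{\it Example 1.} The simulation in \cite{mz19} uses
\[
y_k(t+1)=\sin y_k(t)+\cos y_k(t-1)+\frac{t+1}{t+2}u_k(t)+\cos y_k(t)\sin u_k(t-1),
\]
with $T=50$, $(\gamma_1,\gamma_2,\gamma_3)=(0.8,0.14,0.06)$, $\mu_1=1$ and $\mu_2=0.001$. Here $\beta_{\overline f}\ge1$. With the a priori value of $\beta_{\hat\theta}$, (\ref{old}) requires $\lambda>0.752\cdot1001\sqrt{50}>5000$. On the other hand, $\beta=50/51$, $\Gamma=1$ and $\alpha^*=2$. Theorem \ref{thm1} thus gives exponential convergence for every $\lambda\ge1/16$, including the value $\lambda=1$ used in that simulation.

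{\it Example 2.} Five equal weights $\gamma_i=1/5$ violate (\ref{old}) for every $\lambda$. They give $(p_1,\dots,p_4)=(2,1,1,1)/5$. At $A=(5-\sqrt5)/2$ we find $-1<s_1<0$, $s_2=-1$ and $d_3=As_1/5<0$. Hence $\rho(A)=1$, and Lemma \ref{lem3} gives $\alpha^*=(5-\sqrt5)/2$. So $\lambda^*=\beta^2/(5-\sqrt5)^2\approx0.131\beta^2$.

{\it Example 3.} The plant $y_k(t+1)=y_k^3(t)+y_k(t)u_k(t)$ is not globally Lipschitz, and its input gain changes sign. If $y_0$ and the reference are positive, Theorem \ref{thm1} applies from every initial input, with $\beta=\max\{y_0,y_d(1),\dots,y_d(T-1)\}$. The plant $y_k(t+1)=y_k^2(t)+\exp(y_k(t))u_k^3(t)$ admits no finite $\beta$. It satisfies (H1) for every reference, so Theorem \ref{thm3} applies.

\section{Conclusions}\label{sec7}

Under (H1) and (H2), optimization-based adaptive ILC converges for all estimator settings when $\beta G<\alpha^*$, and it can fail when $\beta G>\alpha^*$. Scaling the regularization by the accumulated squared error gives convergence under (H1) alone. Two cases are not settled here. One is the equality $\beta G=\alpha^*$. The other is the range $\alpha^*<\beta G\le2$ with $\mu_2$ restricted to be constant, which arises only when $\gamma_1+\gamma_2<\sum_{i\ge3}\gamma_i$.

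\appendices

\section{Proof of Lemma \ref{lem1}}\label{ap1}

As noted in \cite[Lemma 4]{mz19}, the matrix in parentheses in (\ref{est}) is symmetric with eigenvalues in $(0,1]$. The last term of (\ref{est}) has norm at most $\pi_{k-1}(t)$. A reset increases the norm of the estimate by at most $\hat\theta_{1,t}(t)$. With $\bar r=\sup_kr_k<1$, we obtain
\[
\|\hat\theta_{k,t}\|\le\bar r\|\hat\theta_{k-1,t}\|+\pi_{k-1}(t)+\hat\theta_{1,t}(t).
\]
Iterating this inequality proves the first claim. The bound on $\pi_j(t)$ follows from $\mu_1+\|U\|^2\ge2\sqrt{\mu_1}\|U\|$.

\section{Proof of Lemma \ref{lem2}}\label{ap2}

By the symmetry $(v,\xi)\mapsto(-v,-\xi)$, it suffices to show that $v_n<v_{n-1}$ implies $v_n\ge-R_n$. Assume that $v_n<v_{n-1}$. Put $\Xi=\max_{n-N<k\le n}|\xi_k|$ and $\tilde v_k=v_k+\Xi$. Since the $p_j$ sum to one, (\ref{rec}) gives
\begin{equation}\label{one}
\tilde v_{k-1}-\tilde v_k\le A\max\Big\{0,\sum_{j=1}^hp_j\tilde v_{k-j}\Big\},\qquad n-N<k\le n.
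\end{equation}

{\it Step a): A monotone envelope.} Let $q=n-L$, which is the smallest index occurring in (\ref{one}). Define
\[
W_k=\max_{k\le i\le n}\tilde v_i\ \ (q\le k\le n),\qquad D_k=W_{k-1}-W_k\ge0\ \ (q<k\le n).
\]
Then $W_n=\tilde v_n$. Since $\tilde v_n<\tilde v_{n-1}$, we also have $M\triangleq W_q=\max_{q\le i<n}\tilde v_i$.

For $n-N<k\le n$, let $Y_k=\sum_jp_jW_{k-j}$. This sequence is nonincreasing, and $Y_k\ge\sum_jp_j\tilde v_{k-j}$. Inequality (\ref{one}) at $k=n$ shows that $Y_n>0$. Hence all the $Y_k$ are positive, and so is $M$. Moreover,
\[
D_k=\max\{0,\tilde v_{k-1}-W_k\}\le\max\{0,\tilde v_{k-1}-\tilde v_k\}\le AY_k.
\]
Put $F_0=1/A$ and $F_i=p_1+\dots+p_{\min\{i,h\}}$ for $i\ge1$. From $W_{k-j}=M-\sum_{i=q+1}^{k-j}D_i$ we get $Y_k=M-\sum_{i=q+1}^{k-1}F_{k-i}D_i$. The inequality $D_k\le AY_k$ therefore becomes
\begin{equation}\label{primal}
\sum_{i=q+1}^kF_{k-i}D_i\le M,\qquad n-N<k\le n.
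\end{equation}
The same summation, applied to (\ref{test}), gives the identities
\begin{equation}\label{dual}
\sum_{j=1}^kF_{k-j}d_j=1,\qquad k\ge1.
\end{equation}

{\it Step b): Weighting by the test sequence.} For $j=1,\dots,N$, multiply (\ref{primal}) at $k=n+1-j$ by $d_j>0$, and add the results. This yields
\begin{equation}\label{sum}
\sum_{i=q+1}^nC_{n+1-i}D_i\le(1-s_N)M,\qquad C_\nu=\sum_{j=1}^{\min\{\nu,N\}}F_{\nu-j}d_j.
\end{equation}
By (\ref{dual}), $C_\nu=1$ for $1\le\nu\le N$, and $C_{N+1}=1-d_{N+1}/A$. Since $F_i$ is nondecreasing for $i\ge1$, we have $C_\nu\ge C_{N+1}$ for $\nu>N$.

In case (a) of the definition of $\rho$, every $C_\nu$ is at least $1$, and $1-s_N=1+\rho$. In case (b), every $C_\nu$ is at least $2/3$, $1-s_N\le1$, and $1+\rho=3/2$. In both cases (\ref{sum}) gives
\[
M-\tilde v_n=\sum_{i=q+1}^nD_i\le(1+\rho)M.
\]
Thus $v_n\ge-\rho M-\Xi\ge-R_n$.

\section{Proof of Lemma \ref{lem3}}\label{ap3}

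A test sequence satisfies (\ref{rec}) at every integer $k$, with $\xi_k=0$, if we set $a_k=0$ for $k\le0$.

1) Let $A<A'<\alpha^*$. By (\ref{alpha}), $\rho(A')\le1$. If $A$ falls under case (b), then $\rho(A)=1/2$. Otherwise let $N=N(A)$, and define
\[
v_k=s_k(A)\ \ (k<N),\qquad v_N=s_{N-1}(A)-(A'/A)d_N<s_N(A).
\]
This sequence satisfies (\ref{rec}) with $\xi_k=0$ and gains in $[0,A']$, and $|v_k|\le1$ for $k<N$. Lemma \ref{lem2}, applied with $A'$, gives $v_N\ge-1$. Hence $\rho(A)=-s_N(A)<1$.

Next let $\rho(A)\le1$ and $0<A''\le A$. Lemma \ref{lem2}, applied with $A$, gives $|s_k(A'')|\le1$ for all $k$ by induction. Hence $A\le\alpha^*$.

2) Since $s_1=1-A$, we have $\alpha^*\le2$. For the lower bound, take $A=(\sum_jjp_j)^{-1}$. By 1), it suffices to show that $\rho(A)\le1$, which is clear in case (b). In case (a), $0\le d_k\le A$ for all $k\le N$, so $s_{N-j}\le s_N+jA$. Therefore
\[
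0<d_N/A=\sum_jp_js_{N-j}\le s_N+1,
\]
and $\rho(A)<1$.

3) A direct computation gives $s_2(A)=1-2A+p_1A^2$. At $A=2$ we have $s_1=-1$ and $s_2=4p_1-3$. If $p_1\ge1/2$, then $N(2)=1$ and $\rho(2)=1$, so $\alpha^*=2$. If $p_1<1/2$, then $s_2(A)<-1$ for $A$ slightly below $2$, so $\alpha^*<2$.

4) The number $A=2/(1+\sqrt{1-2p_1})$ lies in $(1,2)$ and solves $s_2(A)=-1$. Thus $-1<s_1<0$ and $d_3=A(p_1s_2+p_2s_1)<0$. Hence $N(A)=2$ and $\rho(A)=1$, so $A=\alpha^*$.

\section{Proof of Lemma \ref{lem4}}\label{ap4}

First let $\xi_k\equiv0$. Take $N$, $L$ and $\rho<1$ as in Lemma \ref{lem2}, and fix $\rho'\in(\rho,1)$. For $i\ge q+N-1$, put $M_i=\max_{i-L<k\le i}|v_k|$. Directly from (\ref{rec}),
\[
M_{q+N-1}\le(1+A)^N\max_{q-h<k\le q}|v_k|.
\]
Fix $i\ge q+N-1$. By Lemma \ref{lem2} and induction, $|v_n|\le M_i$ and $R_n\le\rho M_i$ for all $n>i$.

Suppose that $v_n>\rho'M_i$ for some $n>i$. Applying (\ref{key}) backwards gives
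\[
M_i\ge v_i\ge v_{i+1}\ge\dots\ge v_n>\rho'M_i.
\]
Then (\ref{rec}) gives $v_{k-1}-v_k\ge\underline a\rho'M_i$ for $i+h\le k\le n$. The total decrease is less than $M_i$, so $n<i+h+1/(\underline a\rho')$. The same bound follows if $v_n<-\rho'M_i$.

Hence $M_{i+J}\le\rho'M_i$ for $J=L+h+\lceil1/(\underline a\rho')\rceil$. This proves the homogeneous estimate with $\zeta=(\rho')^{1/J}$, uniformly in $q$ and in the gains. For a fixed gain sequence, (\ref{rec}) is linear, and its forcing term has modulus at most $A|\xi_k|$. The general estimate follows by superposition.

\end{document}
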